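# Optimal complexity of an adaptive method for control–constrained semilinear problems without second order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the adaptive finite element method with maximum marking that Allendes, Fuica, Otárola, and Quero proposed for a control–constrained semilinear problem on Lipschitz polytopes in dimension $d\in\{2,3\}$. Meshes are refined here by newest vertex bisection. The nonlinearity is monotone, $C^2$, and at most cubic in the state, and merely measurable in space. We prove that the estimator tends to zero and falls below a tolerance $\varepsilon$ on a mesh with $O(\varepsilon^{-d})$ elements. We assume no second order condition, no uniqueness, and no fineness of the initial mesh, and any discrete stationary point may be selected on each mesh. The proof rests on a pointwise lower bound for the size of every element that can be marked. Whenever the largest indicator reaches a new minimum, we also obtain maximum norm estimates; after a truncation, they allow for nonlinearities of arbitrary growth. If the iterates converge to a control that satisfies the second order sufficient condition, the error is $O(N^{-1/d})$ along the whole sequence, where $N$ is the number of elements. The exponent is sharp for nonconstant controls.

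## 1. Introduction

The subject of this work is the convergence rate of an adaptive finite element method (AFEM) for a nonconvex optimal control problem. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected, possibly nonconvex Lipschitz polytope. For $\nu>0$, $y_\Omega\in L^2(\Omega)$, and real numbers $\mathtt a<\mathtt b$, the problem is to minimize
$$J(y,u):=\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\tag{1.1}$$
subject to
$$-\Delta y+a(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}$$
$$u\in\mathbb U_{ad}:=\{v\in L^2(\Omega):\mathtt a\le v\le\mathtt b\text{ a.e.}\}.\tag{1.3}$$
The conditions on $a$ are listed in section 2.3.

A priori error estimates for (1.1)–(1.3) go back to [2], and residual a posteriori estimates to [19]. Allendes, Fuica, Otárola, and Quero [1] introduced an estimator with a state, an adjoint, and a control contribution. They proved its reliability under a second order sufficient condition, on meshes for which the adjoint error is already small in $L^\infty(\Omega)$. They combined the estimator with maximum marking, started from coarse meshes, and observed the rate $N^{-1/d}$ in their experiments. Neither this rate nor the convergence of the loop is proved in [1].

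The theory of optimal rates for AFEMs began with [6, 22]; see [9] for its axiomatic form and [13, 14] for later advances. It covers monotone semilinear equations under growth conditions [5]. For convex control problems with a linear state equation, plain convergence is shown in [17], and optimal rates are shown in [16] for bulk marking, variational discretization, and a fine initial mesh. Maximum marking was analyzed in one dimension in [4], and a modified version in two dimensions in [12]. Recently, Li [18] proved rate optimality of the unmodified rule for the Poisson equation, with a logarithmic loss if marked elements are bisected only once.

The multidimensional rate proofs just cited compare discrete solutions on successive meshes, and so rely on the stability of the problem. Problem (1.1)–(1.3) need not be stable. Its stationary points may be degenerate, and a solver may return unrelated ones on consecutive meshes. Moreover, the constraints make the optimality system nonsmooth.

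We therefore work on one mesh at a time. Let $\mathcal E_T$ be the indicators of [1], let $t$ be the largest of them, and suppose that $a$ satisfies (A.1)–(A.4) below. Our results are as follows.

- **Marked elements are never too small** (Theorem 5.4). There is one function $\Lambda\in L^{2d/(d+2)}(\Omega)$ such that, on every mesh of a shape regular family and for every discrete stationary point,
$$\mathcal E_T\ge\theta t\quad\Longrightarrow\quad t\le C_\theta\,\Lambda(x)\,h_T^{1+d/2}\quad\text{for all }x\in T\cap\Omega.$$
- **Optimal complexity** (Theorem 6.1). With newest vertex bisection and any $\theta\in(0,1]$, the estimators $\mathcal E_\ell$ tend to zero and $\min_{k\le\ell}\mathcal E_k\lesssim N_\ell^{-1/d}$. The iterates approach the set of stationary points.
- **Maximum norm estimates** (Theorem 6.2). At the steps where $t$ reaches a new minimum, the state and adjoint equations are also solved accurately in $L^\infty(\Omega)$. If the iterates converge, the mesh condition of [1] thus eventually holds at these steps.
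- **Error decay** (Theorem 6.3). If the iterates converge to a control that satisfies the second order sufficient condition, the error is $O(N_\ell^{-1/d})$ for all $\ell$.

Without a second order condition, the rate concerns the estimator and the residual of the first order conditions, not the distance to a minimizer. Complexity means the number of elements, and discrete systems are solved exactly. We use newest vertex bisection where [1] uses longest edge bisection.

The key observation is that a Galerkin solution is almost harmonic on every ball where its energy is large compared with $t$ and with the load. Large elements contribute little to the residual because their indicators are at most $t$, and small ones because of Galerkin orthogonality. We use this in a Campanato iteration modeled on the compactness method of Avellaneda and Lin [3]. We also borrow the use of cutoff functions from [20], hole filling from [25], and a counting argument in the spirit of [7].

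Section 2 fixes notation and assumptions, and section 3 contains local estimates for the Poisson problem. Section 4 describes the discrete problem and the adaptive loop. The main results are proved in sections 5 and 6. Section 7 treats nonlinearities of arbitrary growth and sparse control.

## 2. Notation and assumptions

### 2.1. Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_D$ for the norm of $L^2(D)$. For $x\in\bar\Omega$ and $s>0$, let $\Omega(x,s):=\Omega\cap B(x,s)$ and $\|\cdot\|_{x,s}:=\|\cdot\|_{\Omega(x,s)}$. When $x$ is fixed, we write $B_s$, $\Omega_s$, and $\|\cdot\|_s$. A function in $H^1(\Omega_s)$ *vanishes on $\partial\Omega$* if its extension by zero belongs to $H^1(B_s)$. Throughout,
$$m:=1+\frac d2,\qquad q:=\frac dm=\frac{2d}{d+2}\in[1,2).$$

Constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, the problem data, and shape regularity. In sections 6 and 7 they may also depend on the initial mesh and the marking parameter.

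**Lemma 2.1 (iteration).** *Let $0<\kappa<1$, $0\le\beta_-<\beta<\beta_+$, and $c_\pm\ge0$. Let $\varphi\ge0$ be nondecreasing on $(0,R]$, and suppose that $\varphi(\kappa s)\le\kappa^\beta\varphi(s)+c_-s^{\beta_-}+c_+s^{\beta_+}$ for $R'\le s\le R$. Then, for these $s$,*
$$\varphi(s)\le C\big[(s/R)^\beta\big(\varphi(R)+c_+R^{\beta_+}\big)+c_-s^{\beta_-}\big],$$
*where $C$ depends only on $\kappa$ and the exponents.*

*Proof.* Iterate along the radii $\kappa^kR$, sum the two geometric series, and use monotonicity for intermediate radii. ∎

### 2.2. Geometry of the domain

Let $\Sigma$ be the set of vertices of $\Omega$ if $d=2$, and the union of its closed edges if $d=3$. Let $\rho(x)$ be the distance from $x$ to the vertices. Since $\Omega$ is a Lipschitz polytope, there are $s_0\in(0,1]$ and $c_0\in(0,1/16]$, with $8c_0\operatorname{diam}\Omega\le s_0$, for which the following holds. Set $r(x):=c_0\operatorname{dist}(x,\Sigma)$. For every $x\in\bar\Omega$, the domain coincides

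- **(G.1)** in $B(x,s_0)$, with the rotated epigraph of a function whose Lipschitz constant is $\lesssim1$;
- **(G.2)** in $B(x,c_0\rho(x))$, if $d=3$, with a possibly nonconvex dihedral wedge;
- **(G.3)** in $B(x,8r(x))$, with a half-space.

The epigraph, wedge, or half-space may contain the whole ball. We have $|\Omega(x,s)|\gtrsim s^d$ for $s\le\operatorname{diam}\Omega$. If $x\in\partial\Omega$, we also have $|B(x,s)\setminus\Omega|\gtrsim s^d$ for all $s>0$.

### 2.3. Assumptions

Subscripts denote derivatives of $a$ with respect to its second argument. The first three conditions are those of [1].

- **(A.1)** $a$ is measurable in $x$ and $C^2$ in $y$, and $a(\cdot,0)\in L^2(\Omega)$.
- **(A.2)** $a_y\ge0$.
- **(A.3)** $a_y$ and $a_{yy}$ are bounded on $\Omega\times[-M,M]$ for every $M>0$.
- **(A.4)** $|a_{yy}(x,y)|\le C(1+|y|)$.

All four are in force in sections 4–6. Section 7.1 shows how a truncation replaces (A.4).

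## 3. Poisson problem

For $f\in L^2(\Omega)$, let $Gf\in H_0^1(\Omega)$ be the solution of $-\Delta w=f$.

### 3.1. Harmonic functions

**Lemma 3.1 (decay).** *There is $\alpha\in(0,1/6]$ with the following property. Let $v\in H^1(\Omega(x,s))$ be harmonic and vanish on $\partial\Omega$, and let $0<\kappa\le1$.*

*(a) If $s\le s_0$, then $\|\nabla v\|_{\kappa s}\lesssim\kappa^{d/2-1+2\alpha}\|\nabla v\|_s$.*

*(b) If $d=3$ and $s\le c_0\rho(x)$, then $\|\nabla v\|_{\kappa s}\lesssim\kappa\|\nabla v\|_s$.*

*(c) If $s\le8r(x)$, then $|D^2v|\lesssim s^{-m}\|\nabla v\|_s$ in $\Omega_{s/2}$.*

*Proof.* Part (c) follows by odd reflection. For (a) and (b), rescale to $s=1$ and $\|\nabla v\|_1=1$. Since $|\nabla v|^2$ is subharmonic, $\kappa^{-d/2}\|\nabla v\|_\kappa$ is nondecreasing as long as $B_\kappa\subset\Omega$. We may therefore assume that $|x-x_0|\le\kappa\le1/16$ for some $x_0\in\partial\Omega$.

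The extension of $|v|$ by zero is subharmonic. Together with Poincaré's inequality, this gives $|v|\lesssim1$ in $B_{3/4}$. Suppose that
$$|v(x')|\lesssim|x'-x_0|^\lambda\quad\text{in }B(x_0,1/2).$$
Caccioppoli's inequality then yields $\|\nabla v\|_\kappa\lesssim\kappa^{-1}\|v\|_{2\kappa}\lesssim\kappa^{d/2-1+\lambda}$. By the exterior cone condition, the displayed bound holds for some $\lambda=2\alpha>0$ [15, Theorem 8.27]. This proves (a).

For (b) we need $\lambda=1/2$. The boundary of the wedge contains a closed half-plane whose edge passes through $x_0$. Choose coordinates $\xi$ centered at $x_0$ in which this half-plane is $\{\xi_2=0,\ \xi_1\ge0\}$, and set
$$b(\xi):=6\operatorname{Im}\sqrt{\xi_1+i\xi_2}+\xi_1^2-2\xi_2^2+\xi_3^2,$$
with the argument taken in $(0,2\pi)$. This function is harmonic off the half-plane. For $|\xi|\le1$ we have $|\xi_2|\le2\operatorname{Im}\sqrt{\xi_1+i\xi_2}$, and hence $|\xi|^2\le b(\xi)\le7|\xi|^{1/2}$. The maximum principle gives $|v|\lesssim b$ in $\Omega(x_0,1/2)$. ∎

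Odd reflection also gives the following estimate. If $s\le8r(x)$, if $v\in H^1(\Omega_s)$ vanishes on $\partial\Omega$, and if $\Delta v\in L^2(\Omega_s)$, then
$$\|D^2v\|_{s/2}\lesssim\|\Delta v\|_s+s^{-1}\|\nabla v\|_s.\tag{3.1}$$

Define the *excess*
$$X(v;x,s):=\min\{\|\nabla(v-\pi)\|_{x,s}:\ \pi\text{ affine},\ \pi=0\text{ on }\partial\Omega\cap B(x,s)\}.$$
It is a seminorm in $v$ and is nondecreasing in $s$. If $s\le4r(x)$ and $z\in H^2(\Omega_{2s})$ vanishes on $\partial\Omega$, then
$$X(z;x,s)\lesssim s\|D^2z\|_{x,2s}.\tag{3.2}$$
If $B_s\subset\Omega$, this is Poincaré's inequality. Otherwise, apply Poincaré's inequality to the normal derivative and Friedrichs' inequality to the tangential derivatives, which vanish on the flat part of the boundary.

### 3.2. Finite element discretization

Let $\mathbb T$ be a uniformly shape regular family of conforming simplicial meshes of $\Omega$. For $T\in\mathcal T\in\mathbb T$, let $h_T:=\operatorname{diam}T$, and let $\omega_T$ be the union of the elements that touch $T$. We use two consequences of shape regularity.

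- **(M.1)** If $H\le s$, then $\lesssim(s/H)^d$ elements with $h_T\gtrsim H$ meet $B(x,s)$. Indeed, each of them fills a volume $\gtrsim H^d$ of $B(x,2s)$.
- **(M.2)** If $x\in T$ and $x'\in T'$, then $h_{T'}\lesssim h_T+|x-x'|$. Indeed, the mesh size is equivalent to a continuous piecewise linear function with bounded gradient.

Let $\mathbb V(\mathcal T)\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions, and let $G_{\mathcal T}f\in\mathbb V(\mathcal T)$ be the Galerkin approximation of $Gf$. Define
$$\eta_T(f)^2:=h_T^2\|f\|_T^2+h_T\|[\![\partial_nG_{\mathcal T}f]\!]\|_{\partial T\setminus\partial\Omega}^2,\qquad\eta(f)^2:=\sum_{T\in\mathcal T}\eta_T(f)^2.$$
The classical upper and lower bounds [24] state that
$$\eta(f)^2\simeq\|\nabla(Gf-G_{\mathcal T}f)\|^2+\sum_Th_T^2\|f\|_T^2.\tag{3.3}$$

For $\phi\in H_0^1(\Omega)$, let $\sigma_T(\phi):=\min_{v\in\mathbb V(\mathcal T)}\|\nabla(\phi-v)\|_{\omega_T}$. The Scott–Zhang operator [21] is a locally stable projection. Galerkin orthogonality and integration by parts therefore give
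$$|(f,\phi)-(\nabla G_{\mathcal T}f,\nabla\phi)|\lesssim\sum_T\eta_T(f)\,\sigma_T(\phi).\tag{3.4}$$
Clearly $\sigma_T(\phi)\le\|\nabla\phi\|_{\omega_T}$. If $\phi$ is continuous on $\bar\Omega$ and piecewise $H^2$ on $\omega_T$, Lagrange interpolation gives $\sigma_T(\phi)\lesssim h_T\|D_{\mathcal T}^2\phi\|_{\omega_T}$, where $D^2_{\mathcal T}$ is the elementwise Hessian. Finally, if $z$ is $H^2$ on $\omega_T$, the trace inequality gives
$$\eta_T(f)\lesssim\|\nabla(G_{\mathcal T}f-z)\|_{\omega_T}+h_T\|D^2z\|_{\omega_T}+h_T\|f\|_T.\tag{3.5}$$

### 3.3. Estimates in terms of the largest indicator

In this subsection, $w=Gf$, $w_{\mathcal T}=G_{\mathcal T}f$, and $t\ge\max_T\eta_T(f)$. In the next lemma $H$ is a free parameter; the mesh may contain elements of any size.

**Lemma 3.2 (harmonic approximation).** *For every $\varepsilon>0$ there are $\delta\in(0,1)$ and $C_\varepsilon$ with the following property. Let $x\in\bar\Omega$, $s\le s_0$, and $0<H\le\delta s$. Let $z\in H^2(\Omega_s)$ vanish on $\partial\Omega$, and set $e:=w_{\mathcal T}-z$. Let $v$ be the harmonic function in $\Omega_{s/4}$ with $e-v\in H_0^1(\Omega_{s/4})$. Then $\|\nabla v\|_{s/4}\le\|\nabla e\|_s$ and*
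$$\|\nabla(e-v)\|_{s/8}\le\varepsilon\|\nabla e\|_s+C_\varepsilon\mathcal D,\qquad\mathcal D:=H\|D^2z\|_s+s\|f+\Delta z\|_s+t\,(s/H)^{d/2}.$$

*Proof.* The gradients of $v$ and $e-v$ are orthogonal in $\Omega_{s/4}$, so both have norm at most $\|\nabla e\|_s$. All terms scale in the same way, so we take $x=0$ and $s=1$. We proceed in three steps.

*Step 1 (residual bound).* Extend $e$ by zero to $B_1$. If $B_{1/2}\subset\Omega$, subtract from $e$ its mean over $B_{1/2}$; this does not change $e-v$. Otherwise, $e$ vanishes on a fixed fraction of $B_1$. In both cases $\|e\|_{H^1(B_{1/2})}\lesssim\|\nabla e\|_1$.

Let $\phi\in H_0^1(\Omega)$ be continuous, piecewise $H^2$, and supported in $B_{1/4}$. Then
$$(\nabla e,\nabla\phi)=(f+\Delta z,\phi)-\big[(f,\phi)-(\nabla w_{\mathcal T},\nabla\phi)\big].$$
We apply (3.4) to the bracket. Only elements whose patch meets $B_{1/4}$ contribute. By (M.1), $\lesssim H^{-d}$ of them have $h_T>H$, and these contribute $\lesssim tH^{-d/2}\|\nabla\phi\|$. For small $\delta$, the patches of the others lie in $B_{1/2}$. By (3.5), the $\ell^2$ norm of their indicators is $\lesssim\|\nabla e\|_1+\mathcal D$. Hence
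$$|(\nabla e,\nabla\phi)|\lesssim\mathcal D\|\nabla\phi\|+(\|\nabla e\|_1+\mathcal D)\,H\|D^2_{\mathcal T}\phi\|.\tag{3.6}$$

*Step 2 (weak limit).* Suppose that the lemma fails for some $\varepsilon$. Taking $\delta=1/n$ and $C_\varepsilon=n$, we find rescaled configurations with
$$\|\nabla e_n\|_1=1,\qquad H_n\to0,\qquad\mathcal D_n\to0,\qquad\|\nabla g_n\|_{1/8}>\varepsilon,$$
where $g_n:=e_n-v_n$ is extended by zero. By (G.1), after rotations, the rescaled domains agree in $B_1$ with the epigraphs of uniformly bounded and uniformly Lipschitz functions $\psi_n$. Along a subsequence, $\psi_n\to\psi$ uniformly, $e_n$ converges in $L^2(B_{1/2})$, and $g_n\rightharpoonup g$ in $H_0^1(B_{1/4})$.

Let $U$ be the part of $B_{1/4}$ above the graph of $\psi$. Since $g$ vanishes below this Lipschitz graph, $g\in H_0^1(U)$. Every $\phi\in C_c^\infty(U)$ is admissible in (3.6) for large $n$, so $(\nabla g_n,\nabla\phi)=(\nabla e_n,\nabla\phi)\to0$. Thus $g$ is harmonic in $U$, and $g=0$.

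*Step 3 (strong limit).* Let $0\le\chi\in C_c^\infty(B_{1/4})$ equal one on $B_{1/8}$. The function $\chi e_n$ is admissible in (3.6). Since $w_{\mathcal T}$ is piecewise linear, $H_n\|D^2_{\mathcal T}(\chi e_n)\|\lesssim H_n+\mathcal D_n$. Hence
$$(\nabla g_n,\nabla(\chi e_n))=(\nabla e_n,\nabla(\chi e_n))\to0.$$
Using also $(\nabla v_n,\nabla(\chi g_n))=0$, we obtain
$$\int\chi|\nabla g_n|^2=(\nabla g_n,\nabla(\chi e_n))-\int e_n\nabla\chi\cdot\nabla g_n+\int g_n\nabla\chi\cdot\nabla v_n\longrightarrow0.$$
This contradicts $\|\nabla g_n\|_{1/8}>\varepsilon$. ∎

Set $\beta_0:=d/2-1+\alpha\in(0,2/3]$, and define
$$A(x,s):=\begin{cases}s^\alpha,&d=2,\\ s^{9/10}(s+\rho(x))^{-2/5},&d=3,\end{cases}\qquad\Lambda_0(x):=\frac{A(x,r(x))^{19/20}}{r(x)^m}.$$
Since $s^{-m}A(x,s)$ decreases in $s$,
$$s\lesssim A(x,s)\lesssim1\ \text{ for }s\lesssim1,\qquad A(x,s)\lesssim\Lambda_0(x)s^m\ \text{ for }s\ge r(x)/2.\tag{3.7}$$
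Moreover, $\Lambda_0\gtrsim1$, and $\Lambda_0\simeq\Lambda_0(x)$ on $\Omega(x,8r(x))$.

We have $\Lambda_0\in L^q(\Omega)$. If $d=2$, then $\Lambda_0^q=r^{19\alpha/20-2}$. If $d=3$, then $\Lambda_0^q\simeq r^{-1.974}\rho^{-0.456}$. This is integrable near the edges because $1.974<2$, and near the vertices because $1.974+0.456<3$.

**Lemma 3.3 (Morrey estimates).** *If $\|f\|\le1$, then, for all $x\in\bar\Omega$ and $s>0$,*
$$\|\nabla w_{\mathcal T}\|_{x,s}\lesssim\min\{s^{\beta_0},A(x,s)\}+t,\qquad\|\nabla w\|_{x,s}\lesssim\min\{s^{\beta_0},A(x,s)\}.$$
*In particular, $\|w\|_{C^{0,\alpha}(\bar\Omega)}\lesssim1$.*

*Proof.* For $s\ge s_0$, use the energy estimate. For $s\le s_0$, apply Lemma 3.2 with $z=0$ and $H=\delta s$. By Lemma 3.1(a), for $\kappa\le1/8$,
$$\|\nabla w_{\mathcal T}\|_{\kappa s}\le(C\kappa^{\beta_0+\alpha}+\varepsilon)\|\nabla w_{\mathcal T}\|_s+C'_\varepsilon(s+t).$$
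Choose $\kappa$ and then $\varepsilon$ so that the first factor is at most $\kappa^{\beta_0}$. Lemma 2.1 gives the bound $s^{\beta_0}+t$. This settles the case $d=2$, and the case $d=3$ with $s\ge R:=c_0\rho(x)$.

For $d=3$ and $s\le R$, repeat the argument with Lemma 3.1(b) and $\beta=9/10$. The result is
$$\|\nabla w_{\mathcal T}\|_s\lesssim(s/R)^{9/10}(R^{1/2}+t)+t\lesssim A(x,s)+t.$$

The harmonic replacement $v$ of $w$ satisfies $\|\nabla(w-v)\|_{s/4}\lesssim s$. Hence the same iterations apply to $w$ with $t=0$. The Hölder bound follows from Morrey's Dirichlet growth theorem. ∎

For a measurable function $\Gamma$, let $\mathsf M\Gamma(x):=\sup_{s\le r(x)}s^{-d/2}\|\Gamma\|_{x,s}$.

**Lemma 3.4 (local maximal function).** *Suppose that*
$$\|\Gamma\|_{x,4r(x)}\lesssim\Lambda_0(x)\,r(x)^{d/2}\quad\text{for all }x\in\Omega.\tag{3.8}$$
*Then $\|\mathsf M\Gamma\|_{L^q(\Omega)}\lesssim1$. If $\|f\|\le1$, then $\Gamma=|D^2Gf|$ satisfies (3.8).*

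*Proof.* Fix $x$ and let $r=r(x)$. On $\Omega(x,r)$, the function $(\mathsf M\Gamma)^2$ is dominated by the Hardy–Littlewood maximal function of $\Gamma^2\mathbf 1_{\Omega(x,4r)}$. Since $q<2$, the weak type inequality yields
$$\int_{\Omega(x,r)}(\mathsf M\Gamma)^q\lesssim r^d\Lambda_0(x)^q\lesssim\int_{\Omega(x,r/5)}\Lambda_0^q.$$
By Vitali's lemma, $\Omega$ is covered by balls $B(x_i,r(x_i))$ such that the balls $B(x_i,r(x_i)/5)$ are disjoint. Summation proves the first claim. The second follows from (3.1), Lemma 3.3, and (3.7). ∎

For bisection meshes, a bound of the next type is obtained by an overlay argument in [18, Lemma 2.1].

**Theorem 3.5 (the largest indicator controls the estimator).** *If $\|f\|\le1$, then $\eta(f)\lesssim t^{1/m}$.*

*Proof.* Let $x$ be an interior point of $T$, so that $\omega_T\subset B(x,Ch_T)$. If $Ch_T\le r(x)$, then $\sigma_T(w)\lesssim h_T^m\,\mathsf M|D^2w|(x)$. Otherwise, Lemma 3.3 and (3.7) give $\sigma_T(w)\lesssim h_T^m\Lambda_0(x)$. Since $mq=d$, Lemma 3.4 implies $\sum_T\sigma_T(w)^q\lesssim1$. By Hölder's inequality,
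$$\sum_T(h_T\|g\|_T)^q\le\Big(\sum_Th_T^d\Big)^{1-q/2}\|g\|^q\lesssim\|g\|^q\quad\text{for all }g\in L^2(\Omega).\tag{3.9}$$
Thus the numbers $b_T:=\sigma_T(w)+h_T\|f\|_T$ are bounded in $\ell^q$.

We have $\|\nabla(w-w_{\mathcal T})\|^2=(f,w)-(\nabla w_{\mathcal T},\nabla w)$. Hence (3.3), (3.4), and Hölder's inequality give
$$\eta(f)^2\lesssim\sum_T\eta_T(f)b_T\lesssim\|(\eta_T(f))_T\|_{\ell^{q'}}\le t^{2/d}\eta(f)^{1-2/d},\tag{3.10}$$
where $1/q+1/q'=1$. The claim follows. ∎

The last estimate of this section does not involve $t$. It will be used on the smallest scales.

**Lemma 3.6 (hole filling).** *There are $L>1$ and $\beta_1\in(0,1)$ such that, for $x\in T\in\mathcal T$ and $R\ge Lh_T$,*
$$\eta_T(f)\lesssim(h_T/R)^{\beta_1}\big(X(w_{\mathcal T};x,R)+R\|f\|_{x,R}\big).$$

*Proof.* By (M.2), there is $k\ge2$ such that, for $s\ge h_T$, every element that meets $\bar B_s$ lies in $B_{ks}$. Set $L:=4k^2$. Let $\pi$ realize $X(w_{\mathcal T};x,R)$, and set $v:=w_{\mathcal T}-\pi$. For $h_T\le s\le R/L$, define $Y^2:=\|\nabla v\|_{Ls}^2-\|\nabla v\|_s^2$.

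If $B_{2k^2s}\subset\Omega$, let $c$ be the mean of $v$ over $B_{2k^2s}\setminus B_s$. Otherwise let $c=0$. In the second case, the zero extension of $v$ vanishes on a fixed fraction of $B_{Ls}\setminus B_s$, provided $k$ was chosen large enough. In both cases, Poincaré's inequality gives
$$\|v-c\|_{\Omega_{2k^2s}\setminus B_s}\lesssim sY.$$

Let $\chi$ be a cutoff function that equals one on $B_{ks}$, is supported in $B_{2ks}$, and satisfies $|\nabla\chi|\lesssim1/s$. The Lagrange interpolant $\phi$ of $\chi(v-c)$ belongs to $\mathbb V(\mathcal T)$ and is supported in $B_{2k^2s}$. It equals $v-c$ on the elements that meet $B_s$. On any other element $T'$ of its support, an inverse estimate gives $\|\nabla\phi\|_{T'}\lesssim\|\nabla v\|_{T'}+s^{-1}\|v-c\|_{T'}$. Therefore
$$\|\nabla\phi\|_{\Omega\setminus B_s}\lesssim Y,\qquad\|\phi\|\lesssim s(\|\nabla v\|_s+Y).$$

From $(\nabla v,\nabla\phi)=(f,\phi)$ we infer $\|\nabla v\|_s^2\le C(Y^2+s^2\|f\|_R^2)$. Add $C\|\nabla v\|_s^2$ to both sides and choose $\beta_1\in(0,1)$ with $L^{-2\beta_1}\ge C/(C+1)$. Then
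$$\|\nabla v\|_s\le L^{-\beta_1}\|\nabla v\|_{Ls}+s\|f\|_R.$$
Lemma 2.1 bounds $\|\nabla v\|_{Lh_T}$ by the right-hand side of the claim. Since $\omega_T\subset B_{Lh_T}$, estimate (3.5) with $z=\pi$ finishes the proof. ∎

## 4. A semilinear optimal control problem

### 4.1. Optimality conditions

For a control $u$, let $y(u)$ solve (1.2), and let $p(u)\in H_0^1(\Omega)$ solve
$$-\Delta p+a_y(\cdot,y(u))\,p=y(u)-y_\Omega.$$
We use the following standard facts; see [11] and [1, sections 3 and 4]. On $\mathbb U_{ad}$, the maps $y(\cdot)$ and $p(\cdot)$ are bounded in $H_0^1(\Omega)\cap L^\infty(\Omega)$ and Lipschitz from $L^2(\Omega)$ to $H_0^1(\Omega)$. The functional $j(u):=J(y(u),u)$ is $C^2$ on $L^2(\Omega)$, with gradient $p(u)+\nu u$. Define
$$\Phi(\xi):=\min\{\mathtt b,\max\{\mathtt a,-\xi/\nu\}\},\qquad\operatorname{res}(u):=\|u-\Phi(p(u))\|.$$
A control $\bar u\in\mathbb U_{ad}$ is *stationary* if $\operatorname{res}(\bar u)=0$. Every local minimizer is stationary.

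For a stationary control $\bar u$, write $\bar y=y(\bar u)$ and $\bar p=p(\bar u)$. The critical cone $C_{\bar u}$ consists of all $v\in L^2(\Omega)$ with $v\ge0$ where $\bar u=\mathtt a$, $v\le0$ where $\bar u=\mathtt b$, and $v=0$ where $\bar p+\nu\bar u\ne0$. The second order sufficient condition is
$$j''(\bar u)v^2>0\quad\text{for all }v\in C_{\bar u}\setminus\{0\}.\tag{4.1}$$
It is assumed only in Theorem 6.3.

### 4.2. Finite element discretization

Let $\Pi_{\mathcal T}$ be the $L^2$ projection onto piecewise constants. A *discrete stationary point* is a triple $(y_{\mathcal T},p_{\mathcal T},u_{\mathcal T})$ with
$$y_{\mathcal T}=G_{\mathcal T}f_1,\qquad p_{\mathcal T}=G_{\mathcal T}f_2,\qquad u_{\mathcal T}=\Phi(\Pi_{\mathcal T}p_{\mathcal T}),\tag{4.2}$$
where
$$f_1:=u_{\mathcal T}-a(\cdot,y_{\mathcal T}),\qquad f_2:=y_{\mathcal T}-y_\Omega-a_y(\cdot,y_{\mathcal T})p_{\mathcal T}.\tag{4.3}$$
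This is the discrete optimality system of [1, section 4.3], and it has at least one solution. With $\tilde u:=\Phi(p_{\mathcal T})$, the indicators and the estimator of [1] are
$$\mathcal E_T^2:=\eta_T(f_1)^2+\eta_T(f_2)^2+\|\tilde u-u_{\mathcal T}\|_T^2,\qquad\mathcal E^2:=\sum_T\mathcal E_T^2.$$
From now on, $t:=\max_T\mathcal E_T$. Since $\Phi$ is Lipschitz,
$$|\tilde u-u_{\mathcal T}|\lesssim h_T|\nabla p_{\mathcal T}|\quad\text{on }T.\tag{4.4}$$

By (A.3), (A.4), and the embedding $H^1\hookrightarrow L^6$, the map $(y,p,u)\mapsto(f_1,f_2)$ in (4.3) is Lipschitz from bounded subsets of $H_0^1\times H_0^1\times L^2$ to $L^2\times L^2$. Test the two equations in (4.2) with their solutions and use (A.2). With (3.3) and (4.4), this gives
$$\|\nabla y_{\mathcal T}\|+\|\nabla p_{\mathcal T}\|+\|f_1\|+\|f_2\|+t\lesssim1.\tag{4.5}$$

**Lemma 4.1 (residual estimate).** *Every discrete stationary point satisfies*
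$$\|\nabla(y(u_{\mathcal T})-y_{\mathcal T})\|+\|\nabla(p(u_{\mathcal T})-p_{\mathcal T})\|+\operatorname{res}(u_{\mathcal T})\lesssim\mathcal E\lesssim t^{1/m}.$$

*Proof.* For the first inequality we argue as in [1, section 5]. Let $\hat y=y(u_{\mathcal T})$ and $\hat p=p(u_{\mathcal T})$. For $\phi=\hat y-y_{\mathcal T}$, monotonicity and (3.4) give
$$\|\nabla\phi\|^2\le(f_1,\phi)-(\nabla y_{\mathcal T},\nabla\phi)\lesssim\mathcal E\|\nabla\phi\|.$$
For $\phi=\hat p-p_{\mathcal T}$, (A.2) gives
$$\|\nabla\phi\|^2\le(f_2,\phi)-(\nabla p_{\mathcal T},\nabla\phi)+\big(\hat y-y_{\mathcal T}+[a_y(\cdot,y_{\mathcal T})-a_y(\cdot,\hat y)]\hat p,\phi\big).$$
The right-hand side is $\lesssim\mathcal E\|\nabla\phi\|$ by (A.4) and the bound for the state. Finally, $\operatorname{res}(u_{\mathcal T})\lesssim\|u_{\mathcal T}-\tilde u\|+\|p_{\mathcal T}-\hat p\|$.

For the second inequality, apply Theorem 3.5 to $f_1$ and $f_2$. The control contribution is bounded as in (3.10), with $b_T=h_T\|\nabla p_{\mathcal T}\|_T$, by (4.4) and (3.9). ∎

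### 4.3. The adaptive loop

**Algorithm 1.** Given $\mathcal T_0$ and $\theta\in(0,1]$, repeat for $\ell=0,1,\dots$:

1. Choose any discrete stationary point $(y_\ell,p_\ell,u_\ell)$ on $\mathcal T_\ell$.
2. Compute its indicators $\mathcal E_{\ell,T}$, the estimator $\mathcal E_\ell$, and $t_\ell:=\max_T\mathcal E_{\ell,T}$.
3. Choose a nonempty set $\mathcal M_\ell\subset\{T\in\mathcal T_\ell:\mathcal E_{\ell,T}\ge\theta t_\ell\}$.
4. Obtain $\mathcal T_{\ell+1}$ by bisecting the elements of $\mathcal M_\ell$ and restoring conformity.

The marking rule of [1, Algorithm 1] is covered by $\theta=2^{-1/2}$. If $t_\ell=0$, the computed triple is an exact stationary point by Lemma 4.1. We assume that this does not happen.

Step 4 uses newest vertex bisection, with $\mathcal T_0$ satisfying the matching condition of [23]. Write $N_\ell:=\#\mathcal T_\ell$. By [6, 23], the meshes are nested and uniformly shape regular, each bisection halves the volume, and
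$$N_{\ell+1}-N_0\lesssim\sum_{k\le\ell}\#\mathcal M_k,\qquad\min_{T\in\mathcal T_{\ell+1}\setminus\mathcal T_\ell}h_T\gtrsim\min_{T\in\mathcal M_\ell}h_T.\tag{4.6}$$
The second bound holds because refining an element of generation $n$ creates only elements of generation at most $n+1$.

## 5. Analysis of the adaptive method: Local estimates

Fix $\mathcal T\in\mathbb T$ and a discrete stationary point with $t>0$. For $\xi\in\mathbb R^2$, define
$$F_1(x,\xi):=\Phi(\xi_2)-a(x,\xi_1),\qquad F_2(x,\xi):=\xi_1-y_\Omega(x)-a_y(x,\xi_1)\xi_2.$$
We introduce the auxiliary variables
$$\zeta:=(Gf_1,Gf_2),\qquad z_i:=G\big(F_i(\cdot,\zeta)\big),\quad i=1,2.$$
By (4.5) and Lemma 3.3, $\|\zeta\|_{C^{0,\alpha}(\bar\Omega)}\le K$, with $K$ independent of the mesh and of the discrete stationary point. The functions $z_i$ depend on both, but their Hessians have a common majorant.

**Lemma 5.1 (common majorant).** *There is $\Lambda\in L^q(\Omega)$ with $\Lambda\ge\Lambda_0$, independent of the mesh and of the discrete stationary point, such that*
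$$\|D^2z_i\|_{x,s}\lesssim\Lambda(x)\,s^{d/2}\quad\text{for }x\in\Omega,\ s\le r(x),\ i=1,2.$$

*Proof.* We proceed in two steps.

*Step 1 (constant arguments).* Let $g_1,\dots,g_4$ be the functions $1$, $y_\Omega$, $a(\cdot,0)$, and $a_y(\cdot,0)$. Set
$$\Gamma:=\sum_{k=1}^4|D^2Gg_k|+\int_{-K}^K|D^2Ga_{yy}(\cdot,y)|\,\mathrm dy,\qquad\Lambda:=\Lambda_0+\mathsf M\Gamma.$$
The map $y\mapsto a_{yy}(\cdot,y)$ is continuous into $L^2(\Omega)$, so the integral exists in each space $L^2(\Omega(x,4r(x)))$. By Minkowski's inequality and Lemma 3.4, $\Gamma$ satisfies (3.8). Thus $\Lambda\in L^q(\Omega)$.

For a constant $\xi\in[-K,K]^2$, expand $a(\cdot,\xi_1)$ and $a_y(\cdot,\xi_1)$ at zero, with integral remainders that involve $a_{yy}$. Since $G$ is linear,
$$|D^2GF_i(\cdot,\xi)|\lesssim\Gamma\quad\text{a.e. in }\Omega.\tag{5.1}$$

*Step 2 (freezing the argument).* Fix $x$ and $s\le r:=r(x)$, and set $g:=F_i(\cdot,\zeta)-F_i(\cdot,\zeta(x))$. By (A.3), $|g(x')|\lesssim|x'-x|^\alpha$. In view of (5.1), it suffices to show that $\|D^2Gg\|_s\lesssim\Lambda_0(x)s^{d/2}$.

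Choose $n\ge1$ with $r<2^ns\le2r$, and split $g=g^0+\dots+g^n$. Here $g^0$ is the restriction of $g$ to $B_{2s}$, $g^k$ is its restriction to $B_{2^{k+1}s}\setminus B_{2^ks}$ for $0<k<n$, and $g^n$ is the rest. We use the embedding $L^b(\Omega)\hookrightarrow H^{-1}(\Omega)$, with $b=6/5$ if $d=3$ and $b>1$ close to one if $d=2$. It gives
$$\|\nabla Gg^k\|\lesssim(2^ks)^{m+\alpha/2},\qquad0\le k<n.$$

By (3.1), $\|D^2Gg^0\|_s\lesssim s^{d/2}$. For $k\ge1$, the function $Gg^k$ is harmonic in $\Omega_{2^ks}$. Lemma 3.1(c) therefore gives $|D^2Gg^k|\lesssim(2^ks)^{\alpha/2}$ in $\Omega_s$ for $0<k<n$. Combined with Lemma 3.3 and (3.7), it also gives $|D^2Gg^n|\lesssim\Lambda_0(x)$ in $\Omega_s$. Sum these bounds. ∎

The next lemma compares the discrete right-hand sides with those of the $z_i$. It needs no maximum norm bound for the discrete solution. Set $\gamma:=\alpha/5\le1/30$.

**Lemma 5.2 (consistency).** *For $x\in\bar\Omega$, $s>0$, and $i=1,2$,*
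$$s\|f_i+\Delta z_i\|_{x,s}\lesssim t^\gamma s^m+t.\tag{5.2}$$
*Moreover,*
$$\|\nabla(y_{\mathcal T}-z_1)\|+\|\nabla(p_{\mathcal T}-z_2)\|\lesssim t^\gamma.\tag{5.3}$$

*Proof.* Since $\|f_i\|+\|\Delta z_i\|\lesssim1$, we may assume that $t<1$. Set $s_1:=t^{3/2}$ and $s_2:=t^{1/5}$. Let $e:=(y_{\mathcal T},p_{\mathcal T})-\zeta$, extended by zero. By (A.4) and the bound for $\zeta$,
$$|f_i+\Delta z_i|\lesssim|e|+|e|^3+|\tilde u-u_{\mathcal T}|.\tag{5.4}$$
For $s_1\le s\le1$ we have $t\le s^{2/3}\le s^{\beta_0}$. Lemma 3.3 and (4.5) therefore give
$$\|\nabla p_{\mathcal T}\|_{x,s}+\|\nabla e\|_{x,s}\lesssim s^{\beta_0}\quad\text{for }x\in\bar\Omega,\ s\ge s_1.\tag{5.5}$$

*Step 1 (the terms with $e$).* By (3.3) and Lemma 4.1, $\|e\|\lesssim\|\nabla e\|\lesssim t^{2/5}$. The mean of $e$ over $B_{s_2}$ is thus $\lesssim s_2^{-d/2}t^{2/5}\le t^{1/10}$. By (5.5) and Poincaré's inequality on dyadic balls, the means over $B_{s_1}$ and $B_{s_2}$ differ by $\lesssim s_2^\alpha=t^\gamma$. The Sobolev–Poincaré inequality and (5.5) now yield
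$$\Big(s_1^{-d}\int_{B_{s_1}}|e|^6\Big)^{1/6}\lesssim t^\gamma.$$

*Step 2 (the control term).* By (4.4) and (5.5), the elements with $h_T\le s_1$ contribute $\lesssim s_1^{d/2+\alpha}$ to $\|\tilde u-u_{\mathcal T}\|_{x,s_1}$.

If $h_T>s_1$, then (5.5) gives $|\nabla p_{\mathcal T}|\lesssim h_T^{\alpha-1}$ on $T$. Hence $b:=\|\tilde u-u_{\mathcal T}\|_{L^\infty(T)}\lesssim h_T^\alpha$, which is $\lesssim t^\gamma$ if $h_T\le s_2$.

Suppose that $h_T>s_2$. The Lipschitz constant of $\tilde u$ on $T$ is $\lesssim1/h_T$. Thus $|\tilde u-u_{\mathcal T}|\ge b/2$ on a subset of $T$ of measure $\gtrsim(bh_T)^d$. It follows that $b^{d+2}h_T^d\lesssim\mathcal E_T^2\le t^2$, and so $b\lesssim t^{1/5}\le t^\gamma$.

*Step 3 (conclusion).* Steps 1 and 2 and (5.4) give $\|f_i+\Delta z_i\|_{x,s}\lesssim t^\gamma s^{d/2}$ for $s=s_1$ and every $x\in\bar\Omega$. A covering extends this bound to all $s\ge s_1$. For $s<s_1$, the left-hand side of (5.2) is $\lesssim s\le t$. This proves (5.2). It also shows that $\|\nabla(\zeta_i-z_i)\|\lesssim\|f_i+\Delta z_i\|\lesssim t^\gamma$, and (5.3) follows. ∎

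**Theorem 5.3 (affine approximation).** *For $w_{\mathcal T}\in\{y_{\mathcal T},p_{\mathcal T}\}$, $x\in\Omega$, and $s>0$,*
$$X(w_{\mathcal T};x,s)\lesssim\Lambda(x)s^m+t.$$

*Proof.* We may assume that $\lambda:=\Lambda(x)<\infty$. Let $r=r(x)$, define $H$ by $\lambda H^m=t$, and omit $x$ from the notation. Let $z$ be the auxiliary variable that corresponds to $w_{\mathcal T}$, and set $e:=w_{\mathcal T}-z$. Put $\mu:=\gamma/20$ and $\beta:=m(1-\mu)$, so that $d/2<\beta<m$.

*Step 1 (decay of the excess).* Let $\kappa\le1/16$ and $\varepsilon>0$, and let $\delta$ be given by Lemma 3.2. For $H/\delta\le s\le r$, let $\pi$ realize $X(e;s)$. Apply Lemma 3.2 with $z+\pi$ in place of $z$. Since $tH^{-d/2}=\lambda H$, Lemma 5.1 and (5.2) give
$$\mathcal D\lesssim\lambda Hs^{d/2}+t^\gamma s^m.$$
By (3.2) and Lemma 3.1(c), the harmonic function $v$ satisfies $X(v;\kappa s)\lesssim\kappa^mX(e;s)$. Therefore
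$$X(e;\kappa s)\le X(v;\kappa s)+\|\nabla(e-\pi-v)\|_{s/8}\le(C\kappa^m+\varepsilon)X(e;s)+C_\varepsilon\mathcal D.$$
Fix $\kappa$ and then $\varepsilon$ so that $C\kappa^m+\varepsilon\le\kappa^\beta$. This also fixes $\delta$. Lemma 2.1 yields
$$X(e;s)\lesssim(s/r)^\beta\big(X(e;r)+t^\gamma r^m\big)+\lambda Hs^{d/2},\qquad H/\delta\le s\le r.\tag{5.6}$$

*Step 2 (recovering the exponent $m$).* Suppose that $H/\delta\le r$, so that $t\le\lambda r^m$. Write $A=A(x,r)$. Lemma 3.3 and (5.3) give
$$X(e;r)\lesssim\min\{A+t,\,t^\gamma\}\le A^{19/20}t^\mu+t.$$
We also have $t^\gamma r^m\lesssim A^{19/20}t^\mu$. Since $A\lesssim1$ and $A^{19/20}\le\lambda r^m$, we have $A^{19/20}\lesssim(\lambda r^m)^{1-\mu}$. Altogether,
$$X(e;r)+t^\gamma r^m\lesssim(\lambda r^m)^{1-\mu}t^\mu.$$
Insert this in (5.6), and use $t\le\lambda s^m$ and $H\le s$:
$$X(e;s)\lesssim(\lambda s^m)^{1-\mu}t^\mu+\lambda Hs^{d/2}\lesssim\lambda s^m,\qquad H/\delta\le s\le r.$$

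*Step 3 (all radii).* By (3.2) and Lemma 5.1, $X(z;s)\lesssim\lambda s^m$ for $s\le r/2$. With Step 2, this proves the claim for $H/\delta\le s\le r/2$. For $s\ge r/2$, the claim follows from Lemma 3.3 and (3.7). It thus holds for all $s\ge H/\delta$. For smaller $s$, use $X(w_{\mathcal T};s)\le X(w_{\mathcal T};H/\delta)\lesssim t$. ∎

We can now prove the main result of this section.

**Theorem 5.4 (size of marked elements).** *Let $\mathcal T\in\mathbb T$, and consider any discrete stationary point with $t>0$. For all $T\in\mathcal T$ and $x\in T\cap\Omega$,*
$$\mathcal E_T\lesssim\Big(\frac{\Lambda(x)h_T^m}{t}\Big)^{\beta_1/m}t.\tag{5.7}$$
*If $\mathcal E_T\ge\theta t$, then*
$$t\le C_\theta\,\Lambda(x)\,h_T^m\qquad\text{and}\qquad t\le C_\theta\,h_T^{\beta_0}.\tag{5.8}$$
*Neither $\Lambda\in L^q(\Omega)$ nor the constants depend on the mesh or on the discrete stationary point.*

*Proof.* Let $\lambda$ and $H$ be as in the previous proof, and note that $H\lesssim1$. Estimate (5.7) states that $\mathcal E_T\lesssim(h_T/H)^{\beta_1}t$. This is trivial if $H<Lh_T$, so we assume that $H\ge Lh_T$.

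*Step 1 (state and adjoint indicators).* If $H\le r(x)$, Lemma 5.1 and (5.2) give $H\|f_i\|_{x,H}\lesssim\lambda H^m+t=2t$. If $H>r(x)$, then (3.7) gives $H\|f_i\|\lesssim A(x,H)\lesssim t$. By Theorem 5.3, the excesses of $y_{\mathcal T}$ and $p_{\mathcal T}$ at radius $H$ are $\lesssim t$. Lemma 3.6 with $R=H$ yields $\eta_T(f_i)\lesssim(h_T/H)^{\beta_1}t$.

*Step 2 (control indicator).* Let $c(s)$ be the mean of $\nabla p_{\mathcal T}$ over $\Omega_s$. By Theorem 5.3, $\|\nabla p_{\mathcal T}-c(s)\|_s\lesssim\lambda s^m$ for $s\ge H$. Hence $|c(s)-c(2s)|\lesssim\lambda s$ for $H\le s\le\operatorname{diam}\Omega$. Since $c(s)=0$ for $s\ge\operatorname{diam}\Omega$, dyadic summation gives $|c(H)|\lesssim\lambda$. Thus $\|\nabla p_{\mathcal T}\|_H\lesssim\lambda H^{d/2}=t/H$. By (4.4), $\|\tilde u-u_{\mathcal T}\|_T\lesssim(h_T/H)t$. This proves (5.7), and with it the first bound in (5.8).

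*Step 3 (uniform bound).* Let $R:=t^{1/\beta_0}\lesssim1$. We may assume that $R\ge Lh_T$, since otherwise the second bound in (5.8) is immediate. By Lemma 3.3,
$$\|\nabla y_{\mathcal T}\|_R+\|\nabla p_{\mathcal T}\|_R+R\|f_i\|\lesssim t.$$
Lemma 3.6 and (4.4) give $\theta t\le\mathcal E_T\lesssim(h_T/R)^{\beta_1}t$, and the bound follows. ∎

## 6. Analysis of the adaptive method: Convergence rates

**Theorem 6.1 (optimal complexity).** *Suppose that (A.1)–(A.4) hold. For every run of Algorithm 1, every $\tau>0$, and every measurable set $D\subset\bar\Omega$,*
$$\sum_{k:\ t_k\ge\tau}\#\{T\in\mathcal M_k:T\subset D\}\lesssim\tau^{-q}\int_D\Lambda^q.\tag{6.1}$$
*Consequently, $\mathcal E_\ell\to0$, the $L^2$ distance from $u_\ell$ to the set of stationary controls tends to zero, and*
$$\min_{k\le\ell}\mathcal E_k\lesssim\Big(\min_{k\le\ell}t_k\Big)^{1/m}\lesssim N_{\ell+1}^{-1/d}.\tag{6.2}$$
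*In particular, for $0<\varepsilon\le1$, the first step with $\mathcal E_\ell\le\varepsilon$ satisfies*
$$N_\ell\lesssim\varepsilon^{-d},\qquad\operatorname{res}(u_\ell)\lesssim\varepsilon.$$
*The constants do not depend on the choices made in steps 1 and 3 of the algorithm.*

*Proof.* We proceed in three steps.

*Step 1 (counting).* Fix a point $x\in\Omega$ that lies on no element boundary and has $\Lambda(x)<\infty$. Consider the elements that contain $x$ and are marked in a step with $t_k\ge\tau$. They are nested, and each has at most half the volume of its predecessor. By (5.8), each of them satisfies $|T|\simeq h_T^{mq}\gtrsim(\tau/\Lambda(x))^q$. The sum of $|T|^{-1}$ over these elements is therefore $\lesssim\tau^{-q}\Lambda(x)^q$. Integration over $D$ gives (6.1).

*Step 2 (rates).* Take $D=\bar\Omega$ and $\tau=\min_{k\le\ell}t_k\lesssim1$. By (4.6) and (6.1), $N_{\ell+1}\lesssim\tau^{-q}$. Since $mq=d$, this bound and Lemma 4.1 prove (6.2). If $\ell\ge1$ is the first step with $\mathcal E_\ell\le\varepsilon$, then (6.2) for $\ell-1$ gives $\varepsilon\lesssim N_\ell^{-1/d}$. The bound for $\operatorname{res}(u_\ell)$ is Lemma 4.1.

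*Step 3 (convergence).* Every step marks at least one element. By (6.1), only finitely many steps have $t_k\ge\tau$. Hence $t_\ell\to0$, and Lemma 4.1 gives $\mathcal E_\ell\to0$ and $\operatorname{res}(u_\ell)\to0$. The sequence $\Phi(p(u_\ell))$ is bounded in $H^1(\Omega)$, so $(u_\ell)$ is precompact in $L^2(\Omega)$. Its accumulation points are stationary because $\operatorname{res}$ is continuous. ∎

We call $\ell$ a *record step* if $t_\ell\le t_k$ for all $k<\ell$. There are infinitely many record steps, and the first step at which $t_\ell$ meets a given tolerance is one of them. By (6.2), $\mathcal E_\ell\lesssim t_\ell^{1/m}\lesssim N_\ell^{-1/d}$ at every record step.

**Theorem 6.2 (maximum norm estimates).** *Suppose that (A.1)–(A.4) hold. At the record steps, $y_\ell$ and $p_\ell$ are uniformly bounded in $C^{0,\alpha}(\bar\Omega)$, and*
$$\|y(u_\ell)-y_\ell\|_{L^\infty(\Omega)}+\|p(u_\ell)-p_\ell\|_{L^\infty(\Omega)}\lesssim t_\ell^\gamma.$$
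*If $u_\ell\to\bar u$ in $L^2(\Omega)$, then $y_\ell\to\bar y$ and $p_\ell\to\bar p$ uniformly along the record steps.*

*Proof.* Let $R:=t_\ell^{1/\beta_0}$. By the second bounds in (5.8) and (4.6), every $T\in\mathcal T_\ell$ satisfies $h_T\gtrsim R$. Let $w_\ell\in\{y_\ell,p_\ell\}$. Lemma 3.3 gives $\|\nabla w_\ell\|_{x,s}\lesssim s^{\beta_0}$ for $s\gtrsim R$. In particular, $|\nabla w_\ell|\lesssim h_T^{\alpha-1}\lesssim R^{\alpha-1}$ on each element, so the same bound holds for $s\le R$. Morrey's theorem yields the Hölder estimate.

By Lemma 3.3, $y(u_\ell)$ and $p(u_\ell)$ are also bounded in $C^{0,\alpha}(\bar\Omega)$. Each of the two errors $e$ therefore satisfies $\|e\|_{L^\infty(\Omega)}\lesssim s^\alpha+s^{-d/2}\|e\|$ for every $s>0$. Choose $s=t_\ell^{1/5}$ and use Lemma 4.1. For the last claim, note that $y(u_\ell)$ and $p(u_\ell)$ converge in $L^2(\Omega)$ and are bounded in $C^{0,\alpha}(\bar\Omega)$. ∎

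Under (4.1), the estimator controls the error
$$\operatorname{err}:=\|\nabla(\bar y-y_{\mathcal T})\|+\|\nabla(\bar p-p_{\mathcal T})\|+\|\bar u-u_{\mathcal T}\|,$$
and the minimum in (6.2) can be dropped. Part (a) below is the reliability estimate of [1, Theorem 5.2], with closeness in $L^2$ in place of the maximum norm condition. Its proof is a standard perturbation argument; compare [8].

**Theorem 6.3 (optimal decay of the error).** *Suppose that (A.1)–(A.4) hold, and let $\bar u$ be a stationary control that satisfies (4.1). There are $\varrho>0$ and $C_{rel}$, depending on $\bar u$, with the following properties.*

*(a) Every discrete stationary point with $\|u_{\mathcal T}-\bar u\|\le\varrho$ satisfies $\operatorname{err}\le C_{rel}\,\mathcal E$.*

*(b) If a run of Algorithm 1 satisfies $\|u_\ell-\bar u\|\le\varrho$ for all large $\ell$, then*
$$\sup_{\ell\ge0}\ N_\ell^{1/d}\,(\operatorname{err}_\ell+\mathcal E_\ell)<\infty.$$

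*Proof.* In this proof, hidden constants may depend on $\bar u$. The function $\Phi$ is Lipschitz and directionally differentiable. If $\epsilon_n\to0^+$ and $\pi_n\to\pi$ in $L^2(\Omega)$, dominated convergence therefore gives
$$\epsilon_n^{-1}\big[\Phi(\bar p+\epsilon_n\pi_n)-\Phi(\bar p)\big]\to\Phi'(\bar p;\pi)\quad\text{in }L^2(\Omega).\tag{6.3}$$

*Step 1 (proof of (a)).* By Lemma 4.1, it suffices to prove $\|u-\bar u\|\lesssim\operatorname{res}(u)$ for $u\in\mathbb U_{ad}$ near $\bar u$. Suppose that $\epsilon_n:=\|u_n-\bar u\|\to0$ and $\operatorname{res}(u_n)=o(\epsilon_n)$. Along a subsequence, $v_n:=(u_n-\bar u)/\epsilon_n\rightharpoonup v$.

The quotients $(p(u_n)-\bar p)/\epsilon_n$ are bounded in $H_0^1(\Omega)$, so they converge in $L^2(\Omega)$ to $\pi:=p'(\bar u)v$. By (6.3), $v_n\to v=\Phi'(\bar p;\pi)$ strongly, and hence $\|v\|=1$. The pointwise formula for $\Phi'$ shows that $v\in C_{\bar u}$ and $v(\nu v+\pi)=0$ a.e. Thus $j''(\bar u)v^2=0$, which contradicts (4.1).

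*Step 2 (an equivalent seminorm).* For $g=(g^1,g^2,g^3)\in L^2(\Omega)^3$, define on $\mathcal T_\ell$
$$\mu_{\ell,T}(g)^2:=\eta_T(g^1)^2+\eta_T(g^2)^2+\|g^3-\Pi_{\mathcal T_\ell}g^3\|_T^2,\qquad\mu_\ell(g)^2:=\sum_T\mu_{\ell,T}(g)^2.$$
These are seminorms. By (3.3) and nestedness, $\mu_\ell(g)\lesssim\mu_k(g)\lesssim\|g\|$ for $k\le\ell$.

Let $g_\ell$ be the triple $(f_1,f_2,\tilde u)$ at step $\ell$, and let $\bar g$ be the corresponding triple for $(\bar y,\bar p,\bar u)$. On $T$, the value of $u_\ell$ is that of $\tilde u$ at the barycenter. Since $\Phi$ is monotone, each of the sets $\{\tilde u\ge u_\ell\}$ and $\{\tilde u\le u_\ell\}$ contains the part of $T$ in a half-space through the barycenter. Such a part has measure $\gtrsim|T|$. It follows that $\|\tilde u-u_\ell\|_T\simeq\|\tilde u-\Pi_{\mathcal T_\ell}\tilde u\|_T$. With (a) and the Lipschitz continuity of (4.3), we obtain, for large $\ell$,
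$$\mathcal E_{\ell,T}\simeq\mu_{\ell,T}(g_\ell),\qquad\|g_\ell-\bar g\|\lesssim\mathcal E_\ell.\tag{6.4}$$

*Step 3 (proof of (b)).* Let $k=k(\ell)$ minimize $\mathcal E_k$ over $k\le\ell$. Then $k(\ell)\to\infty$. By (a) and (6.2), it suffices to show that $\mathcal E_\ell/\mathcal E_{k(\ell)}$ is bounded. Suppose that this ratio tends to infinity along a subsequence. By (6.4),
$$\mu_\ell(\bar g)\lesssim\mu_k(\bar g)\lesssim\mathcal E_k=o(\mathcal E_\ell).$$
The sequence $e_\ell:=(g_\ell-\bar g)/\mathcal E_\ell$ is therefore bounded in $L^2(\Omega)^3$ and satisfies $\mu_\ell(e_\ell)\gtrsim1$. By (a), $(p_\ell-\bar p)/\mathcal E_\ell$ is bounded in $H_0^1(\Omega)$. By (6.3), we may thus assume that $e_\ell^3$ converges in $L^2(\Omega)$.

Pick $T_\ell\in\mathcal M_\ell$. These simplices are pairwise distinct, so $h_{T_\ell}\to0$. Lemma 3.6 with $R=L\operatorname{diam}\Omega$ gives $\eta_T(f)\lesssim h_T^{\beta_1}\|f\|$. Together with the convergence of $e_\ell^3$, this shows that $\mu_{\ell,T_\ell}(e_\ell)\to0$. The marking rule and (6.4) now give $t_\ell\le\theta^{-1}\mathcal E_{\ell,T_\ell}=o(\mathcal E_\ell)$. Consequently,
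$$\max_T\mu_{\ell,T}(e_\ell)\lesssim\big(t_\ell+\mu_\ell(\bar g)\big)/\mathcal E_\ell\to0.$$

By Theorem 3.5, $\eta(e_\ell^1)+\eta(e_\ell^2)\to0$. For the third component, fix $h>0$. There are $\lesssim h^{-d}$ elements with $h_T>h$, so their contribution tends to zero. Since $(e_\ell^3)$ is precompact in $L^2(\Omega)$, the contribution of the other elements tends to zero with $h$, uniformly in $\ell$. Hence $\mu_\ell(e_\ell)\to0$, a contradiction. ∎

By Theorem 6.1, the hypothesis of (b) holds automatically if $\bar u$ is the only stationary control. We close the section by showing that no shape regular refinement strategy achieves a better exponent.

**Proposition 6.4 (sharpness).** *Let $\bar u$ be a nonconstant stationary control. Let $u_n\in\mathbb U_{ad}$ be piecewise constant on meshes $\mathcal T_n\in\mathbb T$ with $N_n:=\#\mathcal T_n\to\infty$, and let $u_n\to\bar u$ in $L^2(\Omega)$. Then*
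$$\liminf_{n\to\infty}N_n^{1/d}\|\bar u-u_n\|>0,\qquad\liminf_{n\to\infty}N_n^{1/d}\operatorname{res}(u_n)>0.$$

*Proof.* Let $v_n:=\bar u$ for the first claim and $v_n:=\Phi(p(u_n))$ for the second. In both cases $v_n\to\bar u$ in $H^1(\Omega)$. Extend these functions to $\mathbb R^d$ by a bounded linear extension operator. Suppose that $N_n^{1/d}\|v_n-u_n\|\to0$ along a subsequence.

Fix $\delta>0$ and set $s_n:=\delta N_n^{-1/d}$. Let $E_n$ be the set of points within distance $s_n$ of the boundary of their element. By Hölder's inequality, $|E_n|\lesssim s_n\sum_Th_T^{d-1}\lesssim\delta$.

The difference quotients of $v_n$ with step $s_n$ converge to $\nabla\bar u$ in $L^2(\Omega)$. On $\Omega\setminus E_n$ they coincide with those of $v_n-u_n$, so their norm on that set tends to zero. Therefore $\|\nabla\bar u\|\le\sup_{|E|\le C\delta}\|\nabla\bar u\|_E$. Letting $\delta\to0$ gives $\nabla\bar u=0$, a contradiction. ∎

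## 7. Extensions

### 7.1. Nonlinearities of arbitrary growth

Suppose that only (A.1)–(A.3) hold, as for the function $10\sinh(3y)-2$ in [1, Example 2]. Choose $M$ such that $\|y(u)\|_{L^\infty(\Omega)}\le M-1$ for all $u\in\mathbb U_{ad}$; see [1, Theorem 3.1]. Let $\psi\in C^2(\mathbb R)$ be nondecreasing, with $\psi(y)=y$ for $|y|\le M$ and $\psi'(y)=0$ for $|y|\ge M+1$.

The function $\hat a(x,y):=a(x,\psi(y))$ satisfies (A.1)–(A.4). For admissible controls, it produces the same states, adjoint states, and second derivatives of $j$ as $a$. Section 6 thus applies to the original control problem when Algorithm 1 is run with $\hat a$. By Theorem 6.2, the truncation is also inactive in the final output.

**Corollary 7.1 (no growth condition).** *Suppose that (A.1)–(A.3) hold. Run Algorithm 1 with $\hat a$, and stop at the first step with $t_\ell\le\varepsilon^m$, where $0<\varepsilon\le1$. Then $N_\ell\lesssim\varepsilon^{-d}$ and $\operatorname{res}(u_\ell)\lesssim\mathcal E_\ell\lesssim\varepsilon$. If $\varepsilon$ is sufficiently small, then $(y_\ell,p_\ell,u_\ell)$ solves (4.2) with the original nonlinearity $a$ and has the same indicators.*

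*Proof.* The bounds follow from (6.2) for $\ell-1$ and from Lemma 4.1. Since $\ell$ is a record step, Theorem 6.2 gives $\|y_\ell\|_{L^\infty(\Omega)}\le M-1+C\varepsilon^{m\gamma}$. This is at most $M$ for small $\varepsilon$. ∎

For the loop without truncation, we make no claim when (A.4) fails.

### 7.2. Sparse PDE–constrained optimization

Let $\mathtt a<0<\mathtt b$, and add $\vartheta\|u\|_{L^1(\Omega)}$, with $\vartheta>0$, to the cost functional. Define
$$\Psi(\xi):=\min\{1,\max\{-1,-\xi/\vartheta\}\},\qquad\Phi_\vartheta(\xi):=\Phi(\xi+\vartheta\Psi(\xi)).$$
The continuous and discrete first order conditions are those of section 4, with $\Phi_\vartheta$ in place of $\Phi$ [10]. The estimator of [1, section 7.2] contains the additional subgradient indicator $\|\Psi(p_{\mathcal T})-\Psi(\Pi_{\mathcal T}p_{\mathcal T})\|_T$.

**Theorem 7.2 (optimal complexity for the sparse problem).** *Suppose that (A.1)–(A.4) hold. Replace $\Phi$ by $\Phi_\vartheta$, and add the square of the subgradient indicator to $\mathcal E_T^2$. Then Theorems 5.4, 6.1, and 6.2 remain valid.*

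*Proof.* The proofs of these theorems use only that $\Phi$ is Lipschitz and takes values in $[\mathtt a,\mathtt b]$. The function $\Phi_\vartheta$ has both properties. Upper bounds for the control indicator are needed in Lemma 4.1 and Theorem 5.4, and they rely only on (4.4). Since $\Psi$ is Lipschitz, the subgradient term satisfies the same bound. ∎

## References

[1] A. Allendes, F. Fuica, E. Otárola, and D. Quero, *A posteriori error estimates for semilinear optimal control problems*, ESAIM Math. Model. Numer. Anal., 55 (2021), pp. 2293–2322. Statements and numbering refer to the 2019 preprint, arXiv:1911.09628.

[2] N. Arada, E. Casas, and F. Tröltzsch, *Error estimates for the numerical approximation of a semilinear elliptic control problem*, Comput. Optim. Appl., 23 (2002), pp. 201–229.

[3] M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math., 40 (1987), pp. 803–847.

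[4] I. Babuška and M. Vogelius, *Feedback and adaptive finite element solution of one-dimensional boundary value problems*, Numer. Math., 44 (1984), pp. 75–102.

[5] R. Becker, M. Brunner, M. Innerberger, J. M. Melenk, and D. Praetorius, *Cost-optimal adaptive iterative linearized FEM for semilinear elliptic PDEs*, arXiv:2211.04123, 2022.

[6] P. Binev, W. Dahmen, and R. DeVore, *Adaptive finite element methods with convergence rates*, Numer. Math., 97 (2004), pp. 219–268.

[7] M. Sh. Birman and M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb., 73 (1967), pp. 331–355.

[8] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[9] C. Carstensen, M. Feischl, M. Page, and D. Praetorius, *Axioms of adaptivity*, Comput. Math. Appl., 67 (2014), pp. 1195–1253.

[10] E. Casas, R. Herzog, and G. Wachsmuth, *Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional*, SIAM J. Optim., 22 (2012), pp. 795–820.

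[11] E. Casas and M. Mateos, *Optimal control of partial differential equations*, in Computational Mathematics, Numerical Analysis and Applications, Springer, 2017, pp. 3–59.

[12] L. Diening, C. Kreuzer, and R. Stevenson, *Instance optimality of the adaptive maximum strategy*, Found. Comput. Math., 16 (2016), pp. 33–68.

[13] L. Diening and J. Storn, *Optimal AFEM convergence for any bulk parameter smaller than one*, arXiv:2610.39719, 2026.

[14] M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp., 91 (2022), pp. 2059–2094.

[15] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[16] W. Gong and N. Yan, *Adaptive finite element method for elliptic optimal control problems: convergence and optimality*, Numer. Math., 135 (2017), pp. 1121–1170.

[17] K. Kohls, C. Kreuzer, A. Rösch, and K. G. Siebert, *Convergence of adaptive finite elements for optimal control problems with control constraints*, North-West. Eur. J. Math., 4 (2018).

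[18] Y. Li, *Rate optimality of AFEM with maximum marking*, arXiv:2611.03387, 2026.

[19] W. Liu and N. Yan, *A posteriori error estimates for control problems governed by nonlinear elliptic equations*, Appl. Numer. Math., 47 (2003), pp. 173–187.

[20] J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp., 28 (1974), pp. 937–958.

[21] L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., 54 (1990), pp. 483–493.

[22] R. Stevenson, *Optimality of a standard adaptive finite element method*, Found. Comput. Math., 7 (2007), pp. 245–269.

[23] R. Stevenson, *The completion of locally refined simplicial partitions created by bisection*, Math. Comp., 77 (2008), pp. 227–241.

[24] R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods*, Oxford University Press, 2013.

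[25] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math., 5 (1971), pp. 299–308.
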